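# THE COST OF PRIVACY IN FAIR MACHINE LEARNING WITH FEW ROUNDS: A CUBIC LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the cost of locally private sensitive attributes depends on the number of rounds $r$ in which they are collected. The task is to minimize the mass-weighted fairness violation over $K$ groups under a given risk budget, to accuracy $\alpha$, using mixtures of at most $e^d$ models. For privacy level $\varepsilon\le1$ and $d\gtrsim K^2\log(K/\alpha\varepsilon)$, the minimax sample size is
$$\Theta\Big(\frac{d}{\alpha^2\varepsilon^2}\Big(1+\frac K{r^3}\Big)\Big)\ \text{ if } r\le c/\alpha,\qquad \Theta\Big(\frac{d}{\alpha^2\varepsilon^2}\Big)\ \text{ if } r\ge C/\alpha,$$
where $c,C$ are universal constants. A corresponding law holds for every $\varepsilon>0$. The lower bounds cover all $\varepsilon$-locally private mechanisms, including those that question a user repeatedly.

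## 1 INTRODUCTION

A learner that enforces group fairness needs to know something about group membership. Local differential privacy lets users supply this information without disclosing it, at a statistical price. *The Cost of Privacy in Fair Machine Learning* (Anonymous; hereafter CPF) computes the price for one procedure: release each attribute by randomized response, then solve the constrained empirical problem. For two balanced groups and flip probability $\gamma$, its relative efficiency is $(1-2\gamma)^2$. CPF closes by asking for an in-processing method that is more efficient.

An in-processing method can let training decide which questions the users are asked. Each new question then requires another round of data collection, and rounds are scarce. We therefore ask for the best efficiency that any mechanism and any learner can attain in $r$ rounds.

We answer this in the minimax sense, for large finite model classes, a given risk budget, and mass-weighted violations. The answer has three parts.

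1. **cubic law:** For $r\le c/\alpha$, the optimal efficiency is $(1-2\gamma)^2/(1+\gamma K/r^3)$ up to universal constants, where $\gamma=1/(1+e^\varepsilon)$.
2. **threshold:** For $r\ge C/\alpha$, it is of order $(1-2\gamma)^2$, the two-group value. Reaching this order therefore takes $\Theta(\min\{1+(\gamma K)^{1/3},1/\alpha\})$ rounds.
3. **method:** The cubic law is attained by reusing one survey throughout training and *adding* noise so that the survey's error has nearly the same covariance at every step.

Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A–D.

### 1.1 RELATED WORK

Lamy et al. (2019), Mozannar et al. (2020), Celis et al. (2021) and CPF learn fair models from attributes perturbed once by a fixed channel. Jagielski et al. (2019) and Xue & Yu (2026) assume trusted curators. These works do not optimize over interactive local protocols.

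Interaction can help under local privacy (Joseph et al., 2019; Gopi et al., 2020), but need not. For convex optimization with $K$ private labels, Chua et al. (2026) show that one round is already optimal in large samples. The closest analogue of our question is non-private multi-distribution learning. There, adaptivity makes the costs of the model and of the groups additive (Haghtalab et al., 2022). Haghtalab et al. (2025) obtain a $K^{\Theta(1/r)}$ trade-off in the realizable case and an $\widetilde O(\sqrt K)$-round algorithm in the agnostic case.

Our protocols use the game formulation of Agarwal et al. (2018) and the optimistic steps of Nemirovski (2004) and Rakhlin & Sridharan (2013). The exponent has relatives in optimization: large-step proximal methods (Monteiro & Svaiter, 2012), ball acceleration and its use with smoothing (Carmon et al., 2020; 2023), and the $\alpha^{-2/3}$ query complexity of matrix games (Kornowski & Shamir, 2024; Karmarkar et al., 2026). We borrow the step-size rule and the idea of a chain-shaped hard instance from that literature. Its oracle bounds do not apply directly, because a private round may ask $n$ different questions and receives only noisy answers.

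## 2 PROBLEM SETUP

### 2.1 Fair machine learning under a risk budget

Users hold IID pairs $(W,A)$, where $W=(X,Y)$ is public and $A\in[K]$ is sensitive. The model class $\Theta$ satisfies $\log|\Theta|\le d$. A randomized model is a distribution $p$ on $\Theta$, and functions of $\theta$ are extended to $p$ by averaging. The risk is $R(p)=\mathbb E\,\ell(p;W)$, with $\ell\in[0,1]$.

As in CPF, fairness is linear-fractional. It is specified by functions $0\le g(\theta;W)\le h(W)\le1$ with $\mathbb Eh>0$. Put $\kappa(p)=\mathbb Eg(p;W)/\mathbb Eh(W)$ and
$$\mathrm{Viol}(p)=\sum_{k=1}^K\Big|\mathbb E\big[\{g(p;W)-\kappa(p)h(W)\}\mathbf 1\{A=k\}\big]\Big|.$$
Demographic parity has $g=\mathbf 1\{f_\theta(X)=1\}$ and $h=1$, so that
$$\mathrm{Viol}(p)=\sum_k\mathbb P(A=k)\,\big|\mathbb P(\widehat Y=1\mid A=k)-\mathbb P(\widehat Y=1)\big|.$$
This is twice the largest violation, in the sense of Kearns et al. (2018), over unions of groups. Multiplying $g$ and $h$ by $\mathbf 1\{Y=1\}$ gives equality of opportunity.

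**Definition 2.1** (Success). *Given a budget $\rho\ge\min_pR(p)$, a learner succeeds if, with probability at least $0.99$, its output satisfies*
$$R(\widehat p)\le\rho+\alpha,\qquad \mathrm{Viol}(\widehat p)\le\min\{\mathrm{Viol}(p):R(p)\le\rho\}+\alpha.$$

### 2.2 Locally private protocols for sensitive attributes

All $W_i$ and all of the learner's coins are public. In each of $r$ rounds, the users send messages simultaneously. A message may depend on the public data, the earlier rounds, and the sender's attribute and private coins. The protocol is *$\varepsilon$-private* if, for all public data and coins, changing one $A_i$ changes the density of the whole transcript by a factor of at most $e^\varepsilon$. Write
$$\gamma=\frac1{1+e^\varepsilon},\qquad b=\frac1{1-2\gamma},\qquad\tau=\frac{e^\varepsilon}{(e^\varepsilon-1)^2}.$$
Then $b^2=1+4\tau$ and $\tau/b^2=\gamma(1-\gamma)$.

In our protocols each user answers once, through one of two $\varepsilon$-private mechanisms.

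- A **probe** of $z\in[-1,1]^K$ returns $z_A+\zeta$, where $\zeta$ is Laplace with scale $2/\varepsilon\le b$.
- A **survey** (Wang et al., 2017) returns independent bits $O_k$, with mean $1/2$ if $k=A$ and mean $\gamma$ otherwise. Set $V_k=2b(O_k-\gamma)$. With $e_k$ the $k$th basis vector,
$$\mathbb E[V\mid A]=e_A,\qquad\mathrm{Var}(V_k\mid A)=4\tau+\mathbf 1\{A=k\}.\tag{2.1}$$

### 2.3 Relative efficiency

Let $n_r$ be the least $n$ such that every problem above has an $\varepsilon$-private $r$-round protocol that succeeds with $n$ users under every distribution. Let $n^\circ$ be the same quantity without privacy. The *relative efficiency* is $\mathrm{RE}_r=n^\circ/n_r$. It is a minimax counterpart of the fixed-dimension variance ratio in CPF.

## 3 PRIVACY COST WITH $r$ ROUNDS

**Theorem 3.1** (Cubic law). *There are universal constants $c,C>0$ such that the following holds. Let $\varepsilon>0$, $K\ge2$, $0<\alpha\le c$, $\Lambda=\log(bK/\alpha)$ and $d\ge CK\Lambda$.*

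*(i) If $1\le r\le c/\alpha$, then*
$$\frac c{\alpha^2}\Big(b^2d+\frac{\tau Kd}{r^3}+\tau K^2\Big)\le n_r\le\frac C{\alpha^2}\Big(b^2d+\frac{\tau Kd}{r^3}+\tau K^2\Lambda\Big).$$
*The upper bound holds for every $r\ge1$.*

*(ii) If $r\ge C/\alpha$, then*
$$\frac c{\alpha^2}\big(b^2d+\tau K^2\big)\le n_r\le\frac C{\alpha^2}\big(b^2d+\tau K^2\Lambda\big).$$

*Moreover, $n^\circ\asymp d/\alpha^2$. The lower bounds hold for demographic parity and 0–1 loss, even if the learner may output any randomized classifier based on $X$, and even if $\rho$ is the Bayes risk and is attained by an exactly fair randomized model.*

When $d\ge K^2\Lambda$, the terms in $K^2$ are absorbed by $b^2d$. This gives the following.

**Corollary 3.2** (Optimal efficiency). *If in addition $d\ge K^2\Lambda$, then*
$$\mathrm{RE}_r\asymp\frac{(1-2\gamma)^2}{1+\gamma K/r^3}\quad(r\le c/\alpha),\qquad\mathrm{RE}_r\asymp(1-2\gamma)^2\quad(r\ge C/\alpha).$$

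The mechanism studied in CPF can be much less efficient, whichever learner is used.

**Proposition 3.3** (Randomized response). *Under the assumptions of Theorem 3.1, a learner that sees the attributes only through $K$-ary randomized response needs at least $c\,d\alpha^{-2}\{1+K/(e^\varepsilon-1)\}^2$ users in the worst case.*

For $\varepsilon\le1$ and $d\ge CK^2\Lambda$, the results compare as follows.

| Collection of attributes | Order of efficiency |
|---|---|
| $K$-ary randomized response | at most $\varepsilon^2/K^2$ |
| best protocol with $r\le c/\alpha$ rounds | $\varepsilon^2\min\{1,r^3/K\}$ |
| best protocol with $r\ge C/\alpha$ rounds | $\varepsilon^2$ |

With two groups, no method improves the minimax order $(1-2\gamma)^2$. With many groups, the gain over randomized response reaches order $K^2$. If $\gamma K\alpha^3$ is large, the efficiency jumps by a factor of that order while $r$ grows only from $c/\alpha$ to $C/\alpha$.

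### 3.1 Why the exponent is three

This subsection is an informal guide to the proofs.

Training is a game against an auditor who chooses group weights $z_t\in[-1,1]^K$. A probe evaluates all models against one $z$ with variance $O(b^2)$, but it must wait until $z$ is known. A survey evaluates them against every $z$, with variance of order $1+\tau K$.

We probe $z_{t-1}$ and use a single initial survey for the increment $z_t-z_{t-1}$. Most increments have squared length $O(1/r)$. Paying for the survey's error at every step would give only $K/r^2$. We instead pad the error to a fixed covariance. It then acts like the fixed perturbation in follow-the-perturbed-leader (Kalai & Vempala, 2005), and we pay for it once.

For the lower bound, the fair classifier has $L\asymp r$ hidden parts. Each part cancels the disparity left by its predecessor, in a hidden direction, and creates a new one. Learning a part requires asking about the right direction, which is found only after the previous part is known. We show that a protocol with too few users advances $O(1)$ parts per round in expectation.

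### 3.2 Unknown risk budget

CPF minimizes risk subject to exact fairness, so the optimal risk $\rho^\star$ is not given. Our lower bounds apply to that task unchanged, because their instances have $\rho=\rho^\star$.

For an upper bound, bisect over $\rho$. Accept a value if fresh estimates, accurate to $\alpha$, give the output risk at most $\rho+2\alpha$ and violation at most $2\alpha$. With $O(\log\log(1/\alpha))$ parallel repetitions per call, all tested $\rho\ge\rho^\star$ are accepted with probability $0.99$. This gives excess risk and violation $O(\alpha)$, with the rounds and the sample bounds multiplied by $\mathrm{polylog}(1/\alpha)$.

## 4 SUMMARY AND DISCUSSION

For large model classes, the part of the privacy cost due to the number of groups falls as $r^{-3}$ and disappears at $r\asymp1/\alpha$. The two-group cost remains however many rounds are used.

The results concern pure local privacy and mass-weighted violations. The threshold is located only up to a constant factor. A logarithmic gap remains when the term $\tau K^2\Lambda$ dominates. The protocols enumerate $\Theta$, and the cubic protocol solves a fixed-point equation, so we make no claim of computational efficiency. Attaining the same law with an oracle-efficient learner is open.

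## A PRELIMINARIES FOR THE UPPER BOUNDS

It suffices to reach accuracy $O(\alpha)$ and then rescale $\alpha$. Let $C_0$ be a large universal constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$. An event is *likely* if its probability is at least $0.999$, and each protocol relies on fewer than ten likely events.

Put $\Gamma=1+\tau K$, so that $b^2\le4\Gamma$. Each protocol takes $T\le11/\alpha$ steps and uses at most five independent samples of $n$ users. Here $n$ is a multiple of $T$ with
$$n\ge C_0\alpha^{-2}(b^2d+\Gamma K\log n).\tag{A.1}$$
All surveys are collected in the first round.

**Removing the risk.** Let hats denote averages over the first sample. By Hoeffding's inequality, it is likely that $|\widehat R-R|$, $|\widehat{\mathbb E}(g-\kappa h)|$ and $|\widehat{\mathbb E}h-\mathbb Eh|$ are at most $\alpha$ for all $\theta$. Set $\widehat\kappa=\widehat{\mathbb E}g/\widehat{\mathbb E}h\in[0,1]$, with $0/0=0$. Then
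$$|\widehat\kappa-\kappa|\,\mathbb Eh\le|\widehat{\mathbb E}(g-\kappa h)|+\alpha\le2\alpha.$$
Define $u_p=g(p;\cdot)-\widehat\kappa(p)h\in[-1,1]$ and $m(p)=\mathbb E[u_p(W)e_A]$. It follows that $\|m(p)\|_1$ is within $2\alpha$ of $\mathrm{Viol}(p)$.

The polytope $\{p:\widehat R(p)\le\rho+\alpha\}$ contains every $p$ with $R(p)\le\rho$, and all its points have risk at most $\rho+2\alpha$. Each vertex mixes at most two models, so there are at most $e^{2d}$ vertices. Let $\mathcal U$ list the functions $u_p$ at the vertices, and rename $2d$ as $d$.

From now on, $p$ is a distribution on $\mathcal U$. We must find $\bar p$ with
$$\|m(\bar p)\|_1\le\mathrm{OPT}+O(\alpha),\qquad\mathrm{OPT}=\min_p\|m(p)\|_1=\|m(p^\star)\|_1.$$
Let $\mathcal Z=[-1,1]^K$. Define $Mz\in\mathbb R^{\mathcal U}$ by $(Mz)(u)=\mathbb E[u(W)z_A]$, so that $\langle p,Mz\rangle=\langle z,m(p)\rangle$.

**A norm on group weights.** Survey the first sample, and put $\pi_k=\mathbb P(A=k)$ and $w_k=2\bar V_k+2/K$. By Bernstein's inequality and (A.1), it is likely that $|\bar V_k-\pi_k|\le(\pi_k+1/K)/2$ for all $k$. Then $\pi_k+1/K\le w_k\le3(\pi_k+1/K)$. We condition on the first sample from here on.

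Let $\|z\|^2=\sum_kw_kz_k^2$, with dual norm $\|\cdot\|_*$. Then $\|z\|^2\le6$ on $\mathcal Z$. By (2.1) and Cauchy–Schwarz, for every function $u$,
$$\mathbb Ez_A^2\le\|z\|^2,\quad\|z\|_2^2\le K\|z\|^2,\quad\mathbb E\|V\|_*^2\le4K\Gamma,\quad\|\mathbb E[u(W)e_A]\|_*^2\le\mathbb Eu^2.\tag{A.2}$$

**Audits and probes.** Split the second and third samples into $T$ equal batches each. Survey the second sample, and let $\widehat m_t(p)$ be the average of $u_p(W_i)V_i$ over its batch $t$. Batch $t$ of the third sample answers a probe of $z_t$. Let $B_t(u)$ be its average of $u(W_i)(z_{t,A_i}+\zeta_i)$.

**The auditor.** Define
$$\mathrm{prox}(z',x)=\arg\max_{z\in\mathcal Z}\Big\{\langle x,z\rangle-\tfrac12\|z-z'\|^2\Big\},\qquad\Delta(x)=\max_{z\in2\mathcal Z}\Big\{\langle x,z\rangle-\tfrac18\|z\|^2\Big\}.$$
The function $\Delta$ is convex, and $0\le\Delta(x)\le2\|x\|_*^2$.

Put $\eta=1/(\alpha T)$ and $z_0=z_0'=0$. Before reading audit batch $t$, the protocol chooses a step $\eta_t\in(0,\eta]$, a mixture $p_t$ and a hint $H_t\in\mathbb R^K$. The auditor's updates are
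$$z_t=\mathrm{prox}(z'_{t-1},H_t),\qquad z'_t=\mathrm{prox}(z'_{t-1},G_t),\qquad G_t=\eta_t\widehat m_t(p_t).\tag{A.3}$$
The output is $\bar p=\sum_t\eta_tp_t/\sum_t\eta_t$.

**Lemma A.1.** *Let $\xi_t=G_t-\eta_tm(p_t)$. It is likely that $\sum_t\|\xi_t\|_*^2=O(1)$ and*
$$\Big(\sum_t\eta_t\Big)\|m(\bar p)\|_1+\frac18\sum_t\|z_t-z_{t-1}\|^2\le\sum_t\eta_t\langle p_t,Mz_t\rangle+\sum_t\Delta\big(\eta_tm(p_t)-H_t\big)+O(1).$$

*Proof.* Test the optimality condition for $z_t'$ at $z\in\mathcal Z$, and that for $z_t$ at $z_t'$. Adding the two gives
$$\begin{aligned}\langle G_t,z-z_t\rangle\le{}&\tfrac12\|z-z'_{t-1}\|^2-\tfrac12\|z-z'_t\|^2+\langle G_t-H_t,z'_t-z_t\rangle\\&-\tfrac12\|z'_t-z_t\|^2-\tfrac12\|z_t-z'_{t-1}\|^2.\end{aligned}$$
The inner product on the right is at most $\Delta(\eta_tm(p_t)-H_t)+2\|\xi_t\|_*^2+\frac14\|z_t'-z_t\|^2$. Also
$$\tfrac14\|z'_{t-1}-z_{t-1}\|^2+\tfrac12\|z_t-z'_{t-1}\|^2\ge\tfrac18\|z_t-z_{t-1}\|^2.$$
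Sum over $t$ and maximize over $z$.

The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|_*^2\le4\eta^2K\Gamma T/n\le1/T$. Hence $\sum\|\xi_t\|_*^2$, $\|\sum\xi_t\|_*$ and $|\sum\langle\xi_t,z_t\rangle|$ all have expectation $O(1)$. Markov's inequality completes the proof. $\square$

## B THE CUBIC UPPER BOUND

Assume $r\le10/\alpha$, since Appendix C covers larger $r$. Set
$$T=\min\big\{r,\lceil(\tau K/b^2)^{1/3}\rceil\big\},\qquad D=d+C_0T^3K\log n,$$
and require
$$n\ge C_0\alpha^{-2}D\,(b^2+\tau K/T^3).\tag{B.1}$$
We have $\tau K/T^3\le\tau K/r^3+b^2$ and $b^2T^3=O(\Gamma)$. So (A.1) and (B.1) hold once $n$ exceeds a universal multiple of $\alpha^{-2}(b^2d+\tau Kd/r^3+\Gamma K\log n)$. Solving for $n$ replaces $\log n$ by a multiple of $\Lambda$. Since $K\Lambda\le d$, this is the bound in Theorem 3.1(i).

**The protocol.** Survey the fourth sample, draw independent uniform signs $\omega_i$, and put
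$$(\widehat Mz)(u)=\frac1n\sum_iu(W_i)\langle z,V_i\rangle,\qquad\Xi(u)=\frac1n\sum_i\omega_iu(W_i).$$
Survey the fifth sample, and let $\widehat m_0(p)$ be its average of $u_p(W_i)V_i$. Put $B_0=0$. Given a candidate $z_t\in\mathcal Z$, define
$$\eta_t=\min\Big\{\eta,\frac{\sqrt{n/(4\tau KD)}}{\|z_t-z_{t-1}\|}\Big\},$$
and define $\phi_t\ge0$, $y_t$, $p_t$ and $H_t$ by
$$\phi_t^2+4\tau\eta_t^2\|z_t-z_{t-1}\|_2^2=n/D,\tag{B.2}$$
$$y_t=D\Big\{\sum_{s<t}\eta_sB_s+\eta_tB_{t-1}+\eta_t\widehat M(z_t-z_{t-1})+\phi_t\Xi\Big\},\tag{B.3}$$
$$p_t(u)\propto e^{-y_t(u)},\qquad H_t=\eta_t\widehat m_0(p_t).$$
Equation (B.2) is solvable by (A.2). The term $\phi_t\Xi$ is the padding noise.

These quantities are continuous in the candidate. By Brouwer's theorem, some candidate satisfies $z_t=\mathrm{prox}(z'_{t-1},H_t)$. Take the lexicographically first, and update $z'_t$ by (A.3). Step $t$ needs only $B_1,\dots,B_{t-1}$, so the protocol uses $T$ rounds.

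**Fixed trajectories.** The iterates depend on the reused surveys, so we prove bounds that hold for all possible iterates. A *trajectory* is any sequence $(\eta_t,z_t,\phi_t)_{t\le T}$ with $\eta_t\in[0,\eta]$, $z_t\in\mathcal Z$ and $\phi_t\ge0$ satisfying (B.2). Using the same users and the same Laplace variables, (B.3) defines $y_t$ and $p_t$ for every trajectory.

It is likely that $\sum_i|\zeta_i|\le n^3$. On this event, $y_t$ (in $\ell_\infty$) and $p_t$ (in $\ell_1$) are $n^{O(1)}$-Lipschitz functions of the trajectory. It therefore suffices to verify the next two lemmas on a net of mesh $n^{-O(1)}$, which has $\exp(O(TK\log n))$ points.

**Lemma B.1** (The survey error is paid once). *It is likely that every trajectory satisfies*
$$\sum_t\eta_t\langle p_t,Mz_t\rangle\le\mathrm{OPT}\sum_t\eta_t+O(1).$$

*Proof.* Let $\Psi(y)=-\log\big(|\mathcal U|^{-1}\sum_ue^{-y(u)}\big)$. This function is concave and 1-Lipschitz in $\ell_\infty$, and $\nabla\Psi(y_t)=p_t$. Put $S_t=D\sum_{s\le t}\eta_sz_s$ and $N_t=y_t-MS_t$. By concavity,
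$$D\sum_t\eta_t\langle p_t,Mz_t\rangle\le F:=\sum_t\big\{\Psi(MS_t+N_t)-\Psi(MS_{t-1}+N_t)\big\}.$$
Also $\Psi(MS_T)\le\langle p^\star,MS_T\rangle+d\le D\cdot\mathrm{OPT}\sum_t\eta_t+D$. It remains to show that $F\le\Psi(MS_T)+O(D)$.

*Contributions of single users.* Fix a trajectory and put $\nu=\sqrt{D/n}$. By (B.1), $\nu\le\alpha/(b\sqrt{C_0})$, and hence $\nu\le1/T$. We can write $N_t=\sum_ix_{i,t}$, where the vectors $x_{i,t}$ are centered and are independent across the $2n$ users of the third and fourth samples. We claim that each $\|x_{i,t}\|_\infty$ has sub-exponential norm $O(\nu)$.

A probed user's report has sub-exponential norm $O(b)$. It enters (B.3) with a coefficient of at most $2D\eta T/n=2\nu^2/\alpha\le\nu/b$, which proves the claim for these users.

For a surveyed user, put $v=D\eta_t(z_t-z_{t-1})/n$ and $s=D\phi_t/n$. Then
$$x_{i,t}(u)=u(W_i)\{\langle v,V_i\rangle+s\omega_i\}-(Mv)(u),$$
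$$4\tau\|v\|_2^2+s^2=\nu^2,\qquad\|v\|_\infty\le\nu/(bT).$$
Given $A_i$, the variable $\langle v,V_i-e_{A_i}\rangle+s\omega_i$ is a sum of independent centered terms bounded by $2\nu$, with total variance at most $2\nu^2$. Bernstein's inequality proves the claim. Moreover, (2.1) gives
$$\mathbb E[x_{i,t}(u)x_{i,t}(u')]=\nu^2\,\mathbb E[uu']+O(\nu^2/T^2).\tag{B.4}$$
The leading term does not depend on $t$. This is the purpose of the padding.

*Expectation.* With $p=\nabla\Psi(y)$, Taylor's theorem gives both
$$\Psi(y+x)=\Psi(y)+\langle p,x\rangle+O(\|x\|_\infty^2),\tag{B.5}$$
$$\Psi(y+x)=\Psi(y)+\langle p,x\rangle-\tfrac12\mathrm{Var}_{u\sim p}\,x(u)+O(\|x\|_\infty^3).\tag{B.6}$$
In $\mathbb E\Psi(MS_t+N_t)$, replace $x_{i,t}$ by $x_{i,t+1}$ one user at a time, as in Lindeberg's method (Chatterjee, 2006).

By (B.4) and (B.6), a surveyed user changes the expectation by $O(\nu^3+\nu^2/T^2)=O(\nu^2/T)$. Among the probed users, only those in batches $t-1$ and $t$ have different contributions. There are at most $2n/T$ of them, and by (B.5) each changes the expectation by $O(\nu^2)$. Since $n\nu^2=D$,
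$$\big|\mathbb E\Psi(MS_t+N_t)-\mathbb E\Psi(MS_t+N_{t+1})\big|=O(D/T).$$
Replacing the contributions by zero shows in the same way that $|\mathbb E\Psi(y+N_t)-\Psi(y)|=O(D)$ for fixed $y$. Telescoping, with $\Psi(0)=0$, gives $\mathbb EF\le\Psi(MS_T)+O(D)$.

*Concentration.* Reveal the users one by one. The $i$th martingale difference of $F$ is bounded in absolute value by $2\sum_t(\|x_{i,t}\|_\infty+\mathbb E\|x_{i,t}\|_\infty)$. This bound is independent of the earlier users and has sub-exponential norm $O(T\nu)$. The martingale Bernstein inequality gives
$$\mathbb P(F>\mathbb EF+D)\le\exp\Big(-\Omega\Big(\min\Big\{\frac{D^2}{nT^2\nu^2},\frac D{T\nu}\Big\}\Big)\Big)=e^{-\Omega(D/T^2)}.$$
Since $D/T^2\ge C_0TK\log n$, a union bound over the net finishes the proof. $\square$

**Lemma B.2.** *It is likely that $\Delta(\eta_tm(p_t)-H_t)\le2/T$ for every trajectory and every $t$.*

*Proof.* Condition on the third and fourth samples. Fix $p$ and $z\in2\mathcal Z$, and let $U=u_p(W)\langle z,V\rangle$. By symmetrization,
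$$\mathbb Ee^{\mu(\mathbb EU-U)}\le\mathbb E\cosh(2\mu\langle z,V\rangle).$$
Given $A$, the variable $\langle z,V\rangle-z_A$ is a sum of independent centered terms bounded by $4b$, with variance $4\tau\|z\|_2^2+z_A^2$. Suppose $\mu\sqrt\Gamma$ is below a small universal constant. Then the conditional expectation of the hyperbolic cosine is $1+O(\mu^2(\tau\|z\|_2^2+z_A^2))$. By (A.2), its average is at most $\exp(O(\mu^2\Gamma\|z\|^2))$.

Take $\mu$ to be a small constant times $1/(\eta\Gamma)$. This is allowed because $1/\eta\le10$. Chernoff's bound and (A.1) give
$$\mathbb P\Big(\eta\langle m(p)-\widehat m_0(p),z\rangle>\tfrac18\|z\|^2+\tfrac1T\Big)\le e^{-\Omega(n\alpha^2T/\Gamma)}\le e^{-\Omega(C_0TK\log n)}.$$
A union bound over $t$ and over nets of trajectories and of $z$ yields $\Delta(\eta\{m(p_t)-\widehat m_0(p_t)\})\le2/T$. By convexity, the same holds with $\eta_t$ in place of $\eta$. $\square$

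**Conclusion.** Lemmas A.1, B.1 and B.2 give
$$\Big(\sum_t\eta_t\Big)\big(\|m(\bar p)\|_1-\mathrm{OPT}\big)+\frac18\sum_t\|z_t-z_{t-1}\|^2=O(1).$$
Both terms are nonnegative. By (B.1), $\eta_t<\eta$ requires $\|z_t-z_{t-1}\|^2>C_0/(4T)$. For large $C_0$, this happens in at most half of the steps. Thus $\sum_t\eta_t\ge1/(2\alpha)$, and $\|m(\bar p)\|_1\le\mathrm{OPT}+O(\alpha)$. $\square$

## C THE UPPER BOUND WITH $O(1/\alpha)$ ROUNDS

Here only (A.1) is assumed. Take $T=\lceil10/\alpha\rceil$, $\eta_t=\eta\le1/10$, $H_1=0$ and $H_t=G_{t-1}$.

Let $\|\cdot\|_n$ be the empirical $L^2$ norm on the public data of the fourth sample. Apply Hoeffding's inequality to all products $uu'$. It is then likely that $\mathbb E(u_p-u_q)^2\le\|u_p-u_q\|_n^2+\alpha$ for all $p,q$. Define the Bregman divergence
$$\mathcal D(p,q)=\mathrm{KL}(p\|q)/d+\tfrac12\|u_p-u_q\|_n^2.$$
Start from the uniform $p_0$, so that $\mathcal D(p^\star,p_0)\le3$. In round $t$, probe $z_t$ and set
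$$p_t=\arg\min_p\{\eta\langle B_t,p\rangle+\mathcal D(p,p_{t-1})\}.$$

Put $E_t=B_t-Mz_t$ and $\delta_t=\|u_{p_t}-u_{p_{t-1}}\|_n^2$. The optimality of $p_t$ and the variational formula for KL give
$$\begin{aligned}\eta\langle Mz_t,p_t-p^\star\rangle\le{}&\mathcal D(p^\star,p_{t-1})-\mathcal D(p^\star,p_t)-\tfrac12\delta_t\\&+\eta\langle E_t,p^\star\rangle+\tfrac1d\log\langle p_{t-1},e^{-d\eta E_t}\rangle.\end{aligned}$$

Given the past, $E_t(u)$ averages $n/T$ independent centered variables of sub-exponential norm $O(b)$. By (A.1), the conditional mean of $e^{-d\eta E_t(u)}$ is at most $\exp(O(d^2b^2/(\alpha^2nT)))\le e^{d/T}$. So $\prod_t\langle p_{t-1},e^{-d\eta E_t}\rangle$ has mean at most $e^d$. Also $\sum_t\eta\langle E_t,p^\star\rangle$ has second moment $O(1)$. By Markov's inequality, it is likely that
$$\sum_t\eta\langle p_t,Mz_t\rangle\le\mathrm{OPT}/\alpha+O(1)-\tfrac12\sum_t\delta_t.$$

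By (A.2), for $t\ge2$,
$$\Delta(\eta m(p_t)-H_t)\le4\eta^2(\delta_t+\alpha)+4\|\xi_{t-1}\|_*^2.$$
For $t=1$, the left side is at most $2\eta^2$. Insert these bounds into Lemma A.1. The $\delta_t$ terms are absorbed because $4\eta^2\le1/2$. Since $\eta T=1/\alpha$, we obtain $\|m(\bar p)\|_1\le\mathrm{OPT}+O(\alpha)$. This proves the upper bound in Theorem 3.1(ii).

A non-private learner can simulate this protocol for arbitrarily large $\varepsilon$. Hence $n^\circ=O(d/\alpha^2)$. $\square$

## D THE LOWER BOUNDS

Notation introduced in Appendices A–C is not used here. We fix the learner's coins and write $\Pi_t$ for the first $t$ rounds of the transcript.

**Lemma D.1.** *Fix the public data, and let the attributes be independent with laws $\pi_i$. Given $\Pi_t$, the users' attributes and private coins are independent across users. The posterior $q_i$ of attribute $i$ satisfies, on the support of $\pi_i$,*
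$$\max_k\frac{q_{ik}}{\pi_{ik}}\le e^\varepsilon\min_k\frac{q_{ik}}{\pi_{ik}},\qquad\chi^2(q_i\|\pi_i)\le\frac1{4\tau}.$$
*If each $\pi_i$ is replaced by $f_i\pi_i$, the likelihood ratio of $\Pi_t$ is $\prod_i\langle q_i,f_i\rangle$.*

*Proof.* The density of a transcript is a product with one factor per user. This gives the independence and the likelihood ratio. Privacy bounds the variation of each factor in $k$ by $e^\varepsilon$. Finally, a variable with mean one and range $[\lambda,e^\varepsilon\lambda]$ has variance at most $(e^\varepsilon\lambda-1)(1-\lambda)\le1/(4\tau)$. $\square$

### D.1 The hard instance

Let $L\le1/(64\alpha)$, and let $K'$ be even with $LK'\le K$. Set
$$a=16L\alpha\le\tfrac14,\qquad I=\frac d{21L},\qquad N=\lceil e^{20I}\rceil.$$
We assume the following, and verify it in D.4:
$$I\text{ exceeds a large universal constant},\qquad n\le e^I,\qquad L\le e^{I/4}.\tag{D.1}$$

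Consider the $N$-ary tree of depth $L$. For a leaf $s$, let $s^l$ be its ancestor at depth $l$. A feature is $X=(l,x)$, where $l\in\{0,\dots,L\}$ and $x$ assigns a sign to every node. The models are
$$f_s(l,x)=\{1+x(s^l)\}/2.$$
There are $N^L\le e^d$ of them.

The unknowns are a uniform leaf $s$ and independent vectors $\sigma_1,\dots,\sigma_L\in\{\pm1\}^{K'}$. The odd coordinates of $\sigma_j$ are independent uniform signs, and $\sigma_j(2i)=-\sigma_j(2i-1)$. A user is generated in three steps.

1. Draw $j\in[L]$, a sign $\varsigma$ and $x$ uniformly. Set $l=j-1$ if $\varsigma=1$, and $l=j$ otherwise.
2. Draw $k\in[K']$ with probability $\{1+a\varsigma\,x(s^l)\sigma_j(k)\}/K'$, and set $A=(j,k)$.
3. If $l=0$, set $Y=\{1+x(\text{root})\}/2$. Otherwise let $Y$ be a fair coin.

For any randomized classifier $f\in[0,1]$, put $t_l=\mathbb E_x[(2f(l,x)-1)x(s^l)]$. Its risk is $1/2-t_0/(4L)$. The $LK'$ groups have equal mass, and
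$$\mathbb E[f\mid A=(j,k)]=\mathbb E[f\mid j]+\tfrac a4\sigma_j(k)(t_{j-1}-t_j).$$
Since each $\sigma_j$ is balanced,
$$\mathrm{Viol}(f)\ge\frac a{4L}\sum_j|t_{j-1}-t_j|\ge4\alpha|t_0-t_L|.$$

The model $f_s$ is exactly fair and Bayes optimal. Let $\rho$ be its risk. An output meeting Definition 2.1 has $t_0\ge15/16$ and $|t_0-t_L|\le1/4$, so $t_L>1/2$. By Bessel's inequality, at most four leaves have such a correlation with a given $f$. **A successful protocol therefore produces a list of at most four leaves that contains $s$ with probability $0.99$.**

We treat all $(j_i,l_i,x_i,Y_i)$ as public. Their law does not depend on $(s,\sigma)$, and given them the protocol is $\varepsilon$-private in the $k_i$. Given these data, we use three laws for $(s,\sigma,\Pi_t)$:

- $P$ is the true law.
- Under $P_0$, every $k_i$ is uniform.
- Under $Q_j$, the $k_i$ with $l_i>j$ are uniform and the others are as under $P$.

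Under $Q_j$, the transcript depends on the unknowns only through $s^j$ and $\sigma_1,\dots,\sigma_{j+1}$.

Let $q_{i,t}$ be the posterior of $k_i$ given $\Pi_t$ under $P_0$. Define
$$\beta_{i,t}=a\varsigma_i\langle q_{i,t},\sigma_{j_i}\rangle,\qquad\mathcal E_{j,t}=\sum_{i:j_i=j}\beta_{i,t}^2.$$
By Lemma D.1, $dP/dP_0=\prod_i\{1+\beta_{i,t}x_i(s^{l_i})\}$.

Call $j\in\{0,\dots,L\}$ *safe at time $t$* if
$$\mathcal E_{j+1,t}+\dots+\mathcal E_{j+m,t}\le mI\qquad\text{for all }1\le m\le L-j.$$
Let $J_t$ be the least safe index. Equivalently, $J_t$ is the first maximizer of the walk $j\mapsto\sum_{1\le j'\le j}(\mathcal E_{j',t}-I)$. We have $J_0=0$.

### D.2 The tree below a safe index is hidden

**Lemma D.2.** *With probability at least $0.99$ over the public data, the following hold for all $t$ and all $j<L$.*

*(a) If $\varphi(\Pi_t,\sigma)\in[0,1]$ vanishes unless $j$ is safe at time $t$, then $|\mathbb E_P\varphi-\mathbb E_{Q_j}\varphi|=O(e^{-I})$.*

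*(b) For any list of at most four leaves determined by $\Pi_t$, the $P$-probability that $j$ is safe at time $t$ and $s$ is listed is $O(e^{-I})$.*

*Proof.* Averaged over $s$, the likelihood ratio is the partition function of a polymer on a tree (Derrida & Spohn, 1988). The protocol sees the $x_i$, so we must control it uniformly in $\beta$.

Fix $j$. Call $\beta\in[-\frac14,\frac14]^n$ *admissible* if $\sum_{i:j<l_i\le j+m}\beta_i^2\le2mI$ for all $m\ge1$. Since $j_i\in\{l_i,l_i+1\}$, the vector $(\beta_{i,t})_i$ is admissible whenever $j$ is safe. For $1\le m\le L-j$, put
$$Z_m(s)=\prod_{i:j<l_i\le j+m}\{1+\beta_ix_i(s^{l_i})\},\qquad Z=Z_{L-j},\qquad\widetilde Z=Z\min\Big\{1,\min_m\frac{e^{5mI}}{Z_m}\Big\}.$$
For a node $v$ of depth $j$, let $\bar Z(v,\beta)$ be the average of $\widetilde Z$ over the leaves below $v$.

*Step 1: $\bar Z=1+O(e^{-I})$ uniformly.* Fix the $l_i$, a node $v$ and an admissible $\beta$, and let the $x_i$ be random. Then $\mathbb EZ=1$ and $\mathbb E[ZZ_m]=\mathbb EZ_m^2\le e^{2mI}$. Hence
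$$0\le1-\mathbb E\bar Z\le\sum_m\mathbb E\big[Z\,\mathbf 1\{Z_m>e^{5mI}\}\big]\le\sum_me^{-3mI}\le e^{-I}.$$

Reveal the signs depth by depth. Since $\widetilde Z\le e^{5mI}Z/Z_m$, its conditional mean given the depths up to $j+m$ lies in $[0,e^{5mI}]$. The $m$th martingale difference of $\bar Z$ is therefore an average of $N^m$ conditionally independent centered terms, one per node at depth $j+m$, each with range at most $e^{5mI}$. By Hoeffding's inequality, its absolute value exceeds $2^{-m}e^{-I}$ with probability at most $2\exp(-e^{7I})$.

Take a union bound over $j,v,m$ and over admissible $\beta$ in the grid $e^{-3I}\mathbb Z^n$. By (D.1), there are at most $\exp(e^{2I})$ choices. Rounding toward zero preserves admissibility and changes $\log\widetilde Z$ by at most $3ne^{-3I}$. So, with probability at least $0.99$, $\bar Z=1+O(e^{-I})$ for all $j$, all $v$ and all admissible $\beta$. Fix public data with this property.

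*Step 2: truncation rarely matters.* Now take $\beta=(\beta_{i,t})_i$, so that $Z=dP/dQ_j$. Let $\mathcal S$ be the event that $j$ is safe at time $t$.

For $|y|\le1/4$ we have $(1+y)^2\le(1+2y)e^{2y^2}$. On $\mathcal S$, therefore, $Z_m\,dP/dP_0$ is at most $e^{4mI}$ times another likelihood ratio, namely the one in which users with $j<l_i\le j+m$ have signal $2a$. Thus $\mathbb E_P[Z_m;\mathcal S]\le e^{4mI}$. Markov's inequality gives
$$\mathbb E_{Q_j}[Z-\widetilde Z;\mathcal S]\le P(\mathcal S,\ Z\ne\widetilde Z)\le\sum_me^{-mI}=O(e^{-I}).$$

*Step 3.* Under $Q_j$, given $(s^j,\sigma,\Pi_t)$, the leaf $s$ is uniform below $s^j$. Hence
$$\mathbb E_P\varphi=\mathbb E_{Q_j}[\varphi Z]=\mathbb E_{Q_j}[\varphi\,\bar Z(s^j,\beta)]+O(e^{-I}),$$
and Step 1 proves (a). Similarly, the probability in (b) is at most $O(e^{-I})+4(e^{5I}/N)^{L-j}=O(e^{-I})$. $\square$

### D.3 Each round makes bounded progress

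**Lemma D.3.** *Suppose the public data satisfy Lemma D.2, and that*
$$\frac{a^2\,\#\{i:j_i=j\}}{2\tau K'}\le\frac I{100}\qquad\text{for every }j.\tag{D.2}$$
*Then $\mathbb E_PJ_{t+1}\le\mathbb E_PJ_t+6$.*

*Proof.* For a fixed transcript, Lemma D.1 gives
$$\mathbb E_\sigma\langle q_{i,t},\sigma_j\rangle^2\le2\sum_k\Big(q_{i,t,k}-\frac1{K'}\Big)^2\le\frac1{2\tau K'}.$$
So $\mathcal E_{j,t}$ is a positive semidefinite quadratic form in the independent signs of $\sigma_j$, with trace at most $I/100$. The same is true of
$$\mathcal E^+_{j,t}=\mathbb E_{P_0}[\mathcal E_{j,t+1}\mid\Pi_t,\sigma].$$
Exponential moments of such a form $\mathcal E$ are at most those for Gaussian inputs. If its eigenvalues are $\lambda_i$, then
$$\mathbb E_\sigma e^{4\mathcal E/I}\le\prod_i(1-8\lambda_i/I)^{-1/2}\le e^{0.08}.\tag{D.3}$$
In particular, for a fixed transcript, a given index is unsafe with probability at most $\sum_{m\ge1}e^{-3.92m}<1/2$ over $\sigma$.

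*Size of a jump.* Given $(s,\sigma,\Pi_t)$, the next messages are independent under $P$. Each has density at most $(1+a)/(1-a)\le2$ relative to its law under $P_0$, because the same bound holds for the posterior of $k_i$. Of the new messages, $\beta_{i,t+1}$ depends only on that of user $i$. Using $e^y\le1+2y$ on $[0,1]$, we get, for any set $\mathcal J$ of indices,
$$\mathbb E_P\Big[\exp\Big(\sum_{j'\in\mathcal J}\frac{\mathcal E_{j',t+1}}I\Big)\,\Big|\,s,\sigma,\Pi_t\Big]\le\exp\Big(\sum_{j'\in\mathcal J}\frac{4\mathcal E^+_{j',t}}I\Big).$$

Fix $j<L$. If $J_{t+1}=j+1+m$ with $m\ge1$, then $\sum_{j'=j+2}^{j+1+m}\mathcal E_{j',t+1}>mI$. By Markov's inequality, the conditional mean of $(J_{t+1}-j-1)_+$ is at most
$$\varphi_j:=\min\Big\{L,\ \sum_{m=1}^{L-j-1}me^{-m}\exp\Big(\sum_{j'=j+2}^{j+1+m}\frac{4\mathcal E^+_{j',t}}I\Big)\Big\}.$$
This depends only on $\Pi_t$ and $\sigma_{j+2},\dots,\sigma_L$. By (D.3), its average over these vectors is at most $\sum_mme^{-0.92m}<2$.

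*Conditioning on $J_t=j$.* Let $\mathcal B_j$ be the event that the walk at time $t$ is strictly higher at $j$ than at all earlier indices, and that $\mathcal E_{j+1,t}\le I$. Then
$$\mathcal B_j\cap\{j+1\text{ is safe at time }t\}\ \subseteq\ \{J_t=j\}\ \subseteq\ \mathcal B_j.$$
The event $\mathcal B_j$ is determined by $(\Pi_t,\sigma_1,\dots,\sigma_{j+1})$. Under $Q_j$, this tuple is independent of $\sigma_{j+2},\dots,\sigma_L$. Therefore
$$\mathbb E_{Q_j}[\varphi_j;J_t=j]\le2Q_j(\mathcal B_j)\le4Q_j(J_t=j).$$
Applying Lemma D.2(a) to both ends gives
$$\mathbb E_P[\varphi_j;J_t=j]\le4P(J_t=j)+O(Le^{-I}).$$
Sum over $j<L$, noting that no increase is possible when $J_t=L$. This yields $\mathbb E_PJ_{t+1}\le\mathbb E_PJ_t+5+O(L^2e^{-I})$, and (D.1) finishes the proof. $\square$

### D.4 Completing the proofs

Extra users can be ignored, so in each case it suffices to rule out one value of $n$.

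**The term $b^2d/\alpha^2$.** Take $L=1$, $K'=2$ and $n=\lfloor b^2I/a^2\rfloor$. Then $\log n\le\log d+2\Lambda$, so $d\ge CK\Lambda$ implies (D.1). Lemma D.1 gives $|\langle q_{i,t},\sigma_1\rangle|\le1/b$. Hence index $0$ is always safe, and Lemma D.2(b) rules out success for any number of rounds. Without privacy, the same argument applies with $b=1$ and gives $n^\circ=\Omega(d/\alpha^2)$.

**Proposition 3.3.** Take $L=1$ and $K'=2\lfloor K/2\rfloor$. Under randomized response,
$$|\langle q_i,\sigma_1\rangle|\le\{1+K'/(e^\varepsilon-1)\}^{-1}.$$
Repeat the preceding argument with $1+K'/(e^\varepsilon-1)\le bK$ in place of $b$.

**The term $\tau Kd/(r^3\alpha^2)$.** We may assume $\tau K\ge C_1b^2r^3$ for a large constant $C_1$, since otherwise the first term dominates. Then $K\ge C_1r^3$. Take
$$L=60r,\qquad K'=2\Big\lfloor\frac K{2L}\Big\rfloor\ge\frac K{2L},\qquad n=\Big\lfloor\frac{c_1\tau Kd}{L^3\alpha^2}\Big\rfloor,$$
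where the small constant $c_1$ is chosen before $C_1$. The condition $L\le1/(64\alpha)$ follows from $r\le c/\alpha$.

From $d\ge Cr^3\Lambda$ we get $I\ge d^{2/3}(C\Lambda)^{1/3}/1260$. Together with $\log n\le\log d+2\Lambda$, this gives (D.1) for large $C$.

For large $C_1$ we also have $n/L\ge3I$. By Chernoff's bound, with probability at least $0.99$ each value of $j$ is drawn by at most $2n/L$ users. The left side of (D.2) is then at most
$$\frac{512L^2\alpha^2n}{\tau K}\le\frac{512c_1d}L\le\frac I{100}.$$
Lemma D.3 gives $P(J_r=L)\le6r/L=0.1$. By Lemma D.2(b), the protocol lists $s$ with probability at most $0.02+0.1+O(Le^{-I})<0.99$. So it does not succeed.

**The term $\tau K^2/\alpha^2$.** We reduce from distribution estimation and bound the Fisher information, following Barnes et al. (2020). After dropping a group if necessary, let $K=2m$. Put $a=1000\alpha\le1/2$ and let $\vartheta\in[-a,a]^m$. A user is equally likely to be of either of two types.

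- The feature is a uniform sign $y$, and $Y=(1+y)/2$. Groups $2i-1$ and $2i$ have probabilities $(1+y\vartheta_i)/K$ and $(1-y\vartheta_i)/K$.
- The attribute $A$ is uniform, the feature is a separate symbol $\underline A$ that names it, and $Y$ is a fair coin.

Let $\Theta$ consist of the $2^K$ classifiers that are correct on the first type. For a randomized classifier $f$, put $t=f(+)-f(-)$ and $\widehat\vartheta_i=f(\underline{2i})-f(\underline{2i-1})$. Its risk is $1/2-t/4$. Comparing the groups within each pair gives
$$\mathrm{Viol}(f)\ge\|t\vartheta-\widehat\vartheta\|_1/(4m).$$
The mixture with $f(\underline{2i})=1-f(\underline{2i-1})=(1+\vartheta_i)/2$ is exactly fair and has the Bayes risk $\rho=1/4$. Success thus implies $\|\widehat\vartheta-\vartheta\|_1\le8\alpha m$ with probability $0.99$. After clipping $\widehat\vartheta$ to $[-a,a]^m$,
$$\mathbb E\|\widehat\vartheta-\vartheta\|_2^2\le m(16a\alpha+0.04a^2)<0.06\,ma^2.\tag{D.4}$$

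The score of the transcript is the sum of the posterior means of the users' scores. By Lemma D.1, these summands are uncorrelated. Users of the second type contribute zero. For a user of the first type, coordinate $i$ equals $\pm(\lambda_{2i-1}-\lambda_{2i})/K$, where $\lambda$ is the ratio of posterior to prior. The squared norm is therefore at most $4\chi^2/K\le1/(\tau K)$. So the Fisher information has trace at most $n/(\tau K)$.

The van Trees inequality (Gill & Levit, 1995), with the product $\cos^2$ prior on $[-a,a]^m$, bounds the Bayes squared error from below by
$$\frac{m^2}{n/(\tau K)+m\pi^2/a^2}.$$
If $n\le\tau Km/a^2$, this exceeds $0.09\,ma^2$ and contradicts (D.4). Hence $n_r=\Omega(\tau K^2/\alpha^2)$ for every $r$.

The largest of the applicable lower bounds is at least a third of their sum. This completes the proof of Theorem 3.1. $\square$
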